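# The exact boundary for determining the dimensionality in functional regression by mixed data canonical correlation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how weak an effective dimension reduction (EDR) direction can be before the dimensionality of the EDR space can no longer be determined. The predictor is a curve, the response is a continuous scalar, the link is unknown, and the dimensionality is fixed. The inverse regression surface lies in Sobolev ellipsoids of order $s$ in the predictor and $r$ in the response. For a Gaussian predictor with unknown covariance, $s\ge 3/4$ and $r\ge 1/4$, the boundary for the weakest canonical correlation is $\rho_n^*=C^*n^{-2/(4+1/s+1/r)}$, with an explicit constant $C^*$. At $c\rho_n^*$ with $c<1$, no estimator of the dimensionality is uniformly consistent. With $c>1$, a doubly penalized form of mixed data canonical correlation analysis is. It uses neither the orders nor the radii of the ellipsoids, so adaptation costs nothing, even in the constant. For $s,r\ge3/2$, the same boundary holds for non-Gaussian predictors that satisfy the linearity and constant variance conditions and a fourth moment bound.

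**AMS 2000 subject classifications:** Primary 62G08, 62C20; secondary 62H20, 60B20.

**Keywords and phrases:** Adaptation, Canonical correlation, Effective dimension reduction, Functional regression, Order determination, Phase transition.

## 1. INTRODUCTION

Regressing a scalar $y$ on a random curve $x\in L^2([0,1])$ is an infinite-dimensional problem. A standard way to make it tractable is the model

$$y=f(\langle\beta_1,x\rangle,\ldots,\langle\beta_K,x\rangle,\varepsilon),\tag{1}$$

where $f$ is unknown, the $\beta_l$ are linearly independent, and $\varepsilon$ is independent of $x$. The span of the $\beta_l$ is the effective dimension reduction (EDR) space [18]. Functional sliced inverse regression [11] estimates this space, and is rate optimal when $K$ is known and the signal has fixed strength [7]. Wang, Lin and Zhang [22] introduced mixed data canonical correlation analysis (MDCANCOR), which correlates penalized linear functionals of $x$ with smooth transformations of $y$. It builds on [12] and [17].

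All these methods need $K$. Amato et al. [1] applied the chi-square test of [18] to curves. Li and Hsing [19] derived null distributions for such tests with fixed numbers of slices and principal components. Zhu et al. [24] gave a BIC-type rule, and [22] modified it because its penalty constant is hard to choose. For curves, these results concern a fixed model. They do not say which directions can be found from $n$ observations, or how large the penalty should be.

We answer both questions. Let $\rho_K$ be the $K$th canonical correlation between linear functionals of $x$ and transformations of $y$. Suppose that the inverse regression surface has smoothness $s$ and radius $L_x$ in the predictor, and smoothness $r$ and radius $L_y$ in the response, as defined in Section 4. Put

$$\rho_n^*=\left(\frac{c_sc_rL_x^{1/s}L_y^{1/r}}{n^2}\right)^{1/\nu},\qquad \nu=4+\frac1s+\frac1r,\qquad c_s=\frac{(4s+1)^{1+1/(2s)}}{4s+2}.\tag{2}$$

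Let $x$ be Gaussian, $s\ge3/4$ and $r\ge1/4$. We prove that a fixed dimensionality can be estimated consistently, uniformly over $\rho_K\ge c\rho_n^*$, when $c>1$, and that it cannot when $c<1$. One estimator attains the boundary for all these $s,r$ and all radii. For $s,r\ge3/2$, a version of it attains the boundary under the usual conditions for the chi-square test [5] and a fourth moment bound.

This differs from the familiar problem of detecting one smooth function. There the minimax error stays positive at every fixed multiple of the optimal rate [9, 15]. Adaptation also costs a power of $\log\log n$, both in white noise [21] and in the functional linear model [14]. In our problem both sides of the canonical pair are unknown and the signal has low rank. This produces a sharp threshold and removes the cost of adaptation.

The mechanism is the spectral transition of Baik et al. [2], which Feldman [10] studied for unweighted matrices of extreme aspect ratio. The closest work is that of Zhang and Mondelli [23]. They found the Bayes recovery threshold for a rank-one matrix in Gaussian noise with known row and column covariances and proportional dimensions. Our penalties have the same algebraic form as their preprocessing, and our weights are those of Pinsker [20] and Ermakov [9]. The minimax problem needs three further ingredients: a noise bound that holds for all monotone weights at once, a power analysis valid when the two dimensions have different polynomial orders, and control of an unknown link, covariance and response distribution.

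Section 2 defines the estimator. Section 3 bounds its probabilities of overestimation and underestimation. Section 4 establishes the boundary, and Section 5 discusses the limits of the results. The proofs are in the Appendix.

## 2. THE DOUBLY PENALIZED MDCANCOR METHOD

### 2.1 Canonical correlations

Throughout, $(x_i,y_i)$, $i=1,\ldots,n$, is a random sample from (1), with $K=0$ meaning independence. The mean of $x$ and its covariance operator $\Gamma$ are unknown, and $\Gamma$ is injective. The distribution function $F$ of $y$ is continuous, so $w=F(y)$ is uniform.

Fix linearly independent functions $\varphi_1,\varphi_2,\ldots$ with dense span in $L^2([0,1])$. Let $z=(z_1,z_2,\ldots)^T$ be the Gram–Schmidt orthonormalization of the random variables $\langle x-Ex,\varphi_j\rangle$. The centered indices in (1) have an orthonormal basis $\xi=U^Tz$, where $U$ has $K$ orthonormal columns in $\ell^2$. We use two conditions.

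**(a1)** $E(z\mid\xi)=U\xi$ and $\operatorname{cov}(z\mid\xi)=I-UU^T$.

**(a2)** $E(p^Tz)^4\le C_0\|p\|^4$ for all $p\in\ell^2$, where $C_0\ge3$ is fixed.

Condition (a1) consists of the linearity and constant variance conditions. Every Gaussian predictor satisfies (a1) and (a2).

Let $\psi_k(w)=\sqrt2\cos(\pi kw)$ for $k\ge1$, and put $T_{jk}=E\{z_j\psi_k(w)\}$. The singular values $\rho_1\ge\rho_2\ge\cdots$ of $T$ are the canonical correlations. Under (a1) the range of $T$ lies in that of $U$. If the coverage condition $\rho_K>0$ holds, we may rotate $\xi$ so that

$$T=U\operatorname{diag}(\rho_1,\ldots,\rho_K)V^T,\qquad V^TV=I_K.$$

The canonical transformations of the response are then $h_l=\sum_kV_{kl}\psi_k$.

### 2.2 Estimation of the dimensionality

A *weight vector* of length $M<n$ is a vector $a$ with $a_1\ge\cdots\ge a_M>0$ and $\|a\|_2=1$. Let $a$ and $b$ be weight vectors of lengths $M$ and $H$. Write

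$$A=\operatorname{diag}(a),\quad B=\operatorname{diag}(b),\quad m=\min(M,H)^{1/2},\quad \bar m=\max(M,H)^{1/2}.$$

- **Step 1.** Center the columns $(\langle x_i,\varphi_j\rangle)_{i\le n}$, $j\le M$, and apply Gram–Schmidt. Scale the resulting matrix $\hat Z$ so that $\hat Z^T\hat Z=(n-1)I_M$. If the columns are linearly dependent, set $\hat K(a,b)=0$.

- **Step 2.** Let $R_i$ be the rank of $y_i$ and $t_i=(i-1/2)/n$. Form the $n\times H$ matrix $\Pi_{ik}=n^{-1/2}\psi_k(t_{R_i})$, whose columns are centered and orthonormal. Put $\hat Y=\hat Z^T\Pi$.

- **Step 3.** Define
$$Q_x=A^{-1}+(\|b\|_1+\lambda)I_M,\qquad Q_y=B^{-1}+(\|a\|_1+\lambda)I_H,\tag{3}$$
$$\lambda=7\log n+\frac m{\log n},\qquad \delta=\frac{\sqrt M+2\sqrt{\log n}}{\sqrt{n-1}}+\frac m{\bar m\log n}.$$
Compute the singular values $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$ of $Q_x^{-1/2}\hat YQ_y^{-1/2}$.

- **Step 4.** Let $\hat K(a,b)=\#\{k:(1-\delta)\hat\sigma_k>1\}$, and take the maximum of $\hat K(a,b)$ over a list of pairs $(a,b)$.

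Our list contains the weight vectors

$$a_j\propto1-\{j/(M+1)\}^{2\tau},\qquad j\le M,\tag{4}$$

with $\tau\in\{i/\log n:1\le i\le\log^2n\}$ and $M\in\{\lfloor e^{i/\log n}\rfloor:i\ge0\}$, $M<n$. Let $\hat K$ be the maximum over all pairs of such vectors. Let $\hat K'$ be the maximum over those with $M,H\le n^{2/7}$, a restriction used for non-Gaussian predictors. Each estimator requires $O(\log^8n)$ singular value decompositions.

**Remark.** The $\hat\sigma_k^2$ are the successive maxima of $(p^T\hat Yq)^2/(p^TQ_xp\cdot q^TQ_yq)$. This is the MDCANCOR criterion with a roughness penalty on each side. The ridge term on either side is the total weight of the *other* side. With constant weights and $\lambda=\delta=0$, the rule counts the sample canonical correlations above $(\sqrt M+\sqrt H)/\sqrt{n-1}$.

## 3. ASYMPTOTIC PROPERTIES

The first theorem needs no smoothness or coverage condition.

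**Theorem 3.1.** *(i) Let $x$ be Gaussian and $n\ge4$. With probability at least $1-5/n$, we have $\hat K(a,b)\le K$ simultaneously for all pairs of weight vectors.*

*(ii) For fixed $K$, $P(\hat K'>K)\to0$ uniformly over all models satisfying (a1) and (a2).*

By part (i), the weights for a Gaussian predictor may be chosen from the data in any way.

For underestimation, let the model and the deterministic weights depend on $n$, with $K\ge1$ fixed and $\rho_K>0$. Extend $a$ and $b$ by zeros. Let $\alpha_x$ and $\alpha_y$ be the smallest eigenvalues of $U^TAU$ and $V^TBV$. For constants $\epsilon_0,C>0$, assume the following.

**(a3)** $n^{\epsilon_0}\le M,H\le n^{1-\epsilon_0}$ and $M^2\le n^{1-\epsilon_0}H$.

**(a4)** $a_1\le C/\sqrt M$, $b_1\le C/\sqrt H$, and $\max_k(b_k-b_{k+\Delta})=o(b_1)$, where $\Delta=\lceil H/\log n\rceil$.

**(a5)** $\alpha_y\ge b_1/C$ and $\liminf_n n\rho_K^2\alpha_x\alpha_y>1$.

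**Theorem 3.2.** *Assume (a3)–(a5). Suppose either that $x$ is Gaussian, or that (a1) and (a2) hold and $M,H\le n^{2/7}$. Then $P\{\hat K(a,b)\ge K\}\to1$.*

**Remark.** Condition (a4) holds for the weights (4) whenever $M,H\to\infty$ and their exponents $\tau$ have positive finite limits. For a fixed model with $\rho_K>0$, take $M\sim H\sim n^{1/4}$ and $\tau\to1$. Then $\alpha_x\sim a_1$ and $\alpha_y\sim b_1$, so (a5) holds. Hence $\hat K'$ is consistent for every fixed model satisfying (a1), (a2) and coverage, with no smoothness assumption. So is $\hat K$ when $x$ is Gaussian.

## 4. THE EXACT BOUNDARY FOR THE DIMENSIONALITY OF THE EDR SPACE

Fix $s,r,L_x,L_y>0$. For $K\ge1$, let $\mathcal P_K(\rho)$ be the class of models (1) with Gaussian predictor such that

$$\rho_K\ge\rho,\qquad \sum_{j,k}j^{2s}T_{jk}^2\le L_x^2,\qquad \sum_{j,k}k^{2r}T_{jk}^2\le L_y^2.\tag{5}$$

Let $\mathcal P_0(\rho)$ consist of the models with Gaussian predictor and $K=0$. Define the larger classes $\mathcal P_K'(\rho)$ by replacing normality with (a1) and (a2).

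The second condition in (5) controls how well the scaled canonical directions $\rho_l\beta_l$ are approximated by $\varphi_1,\ldots,\varphi_j$ in the $\Gamma$-norm. For example, suppose the $\varphi_j$ are eigenfunctions of $\Gamma$ with eigenvalues of order $j^{-\alpha}$. Then Sobolev smoothness $\mu$ of these directions corresponds to $s=\mu+\alpha/2$. The third condition is a Sobolev condition on the inverse regression curve $w\mapsto E(z\mid w)$.

**Theorem 4.1.** *Let $s,r>0$, $K\ge1$ and $0<c<1$. Then*

$$\liminf_{n\to\infty}\ \inf_{\tilde K}\ \max_{k\in\{K-1,K\}}\ \sup_{P\in\mathcal P_k(c\rho_n^*)}P(\tilde K\ne k)\ \ge\ \tfrac14(1-c^\nu)^{1/2},$$

*where the infimum is over all estimators. Moreover, for every estimator $\tilde\beta$ there are models in $\mathcal P_K(c\rho_n^*)$, with $\rho_K$ simple, under which $E\operatorname{cor}^2(\langle x,\tilde\beta\rangle,\xi_K)\to0$. Here the correlation is computed for a new observation $x$. Both statements hold even if $\Gamma$ and $F$ are known.*

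**Theorem 4.2.** *Let $K\ge0$ be fixed and $c>1$.*

*(i) If $-4<1/s-1/r<4/3$, and in particular if $s\ge3/4$ and $r\ge1/4$, then*
$$\sup_{P\in\mathcal P_K(c\rho_n^*)}P(\hat K\ne K)\to0.$$

*(ii) If $s,r\ge3/2$, then*
$$\sup_{P\in\mathcal P'_K(c\rho_n^*)}P(\hat K'\ne K)\to0.$$

Since $\mathcal P_K(\rho)\subset\mathcal P_K'(\rho)$, the boundary is exact in both cases. Neither estimator depends on $s,r,L_x,L_y$, $c$ or an upper bound for $K$.

**Example 4.1.** For $s=r=2$, the boundary is

$$\rho_n^*=(2.43)^{1/5}(L_xL_y)^{1/10}n^{-2/5}.$$

As $r\to\infty$ with $s=2$, the exponent tends to $4/9$, the classical exponent for detecting one function of smoothness two. The gap between $2/5$ and $4/9$ is the price of the unknown transformation of the response.

## 5. CONCLUSION

In the smoothness ranges of Theorem 4.2, the number of EDR directions has a sharp detection boundary, and canonical correlation analysis attains it adaptively once both sides are penalized. The leading terms of the penalty (3) contain no free constant. The terms $\lambda$ and $\delta$ are safety margins that do not affect the boundary. They are conservative, and we make no claim about power in small samples.

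Several cases remain outside the results. We do not treat $c=1$ or find the exact limiting error for $c<1$. Non-Gaussian elliptical processes, which [19] covers with a fixed number of components, violate the constant variance condition. Finally, directions that are invisible to $E(x\mid y)$, as with a symmetric link, violate coverage. Theorem 3.1 still applies to such models, but Theorem 4.2 does not.

## APPENDIX A. PROOF OF THEOREMS

### A.1 Reduction to a Gaussian matrix

For an $M\times H$ matrix $W$, write $\mathbb W=\begin{pmatrix}0&W\\W^T&0\end{pmatrix}$, and put $\mathbb Q=Q_x\oplus Q_y$. Let $\ell_k$ denote the $k$th largest eigenvalue and $\sigma_k$ the $k$th largest singular value. For $\theta>0$, Sylvester's law of inertia gives

$$\sigma_k(Q_x^{-1/2}WQ_y^{-1/2})>\theta\iff \ell_k(\mathbb W-\theta\mathbb Q)>0.\tag{6}$$

Let $Z$ be the $n\times M$ matrix of true scores $z_{ij}$, and let $\hat\Sigma$ be their sample covariance matrix with divisor $n-1$. Put $Y=Z^T\Pi$ and $\tilde\sigma_k=\sigma_k(Q_x^{-1/2}YQ_y^{-1/2})$.

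**Lemma A.1.** *Let $\delta<1$. If $\hat\Sigma\succeq(1-\delta)^2I$, then $(1-\delta)\hat\sigma_k\le\tilde\sigma_k$. If also $\hat\Sigma\preceq(1+\delta)^2I$, then $(1+\delta)\hat\sigma_k\ge\tilde\sigma_k$.*

*For Gaussian $x$, each bound on $\hat\Sigma$ holds simultaneously for all $M,H$ with $\delta<1$, with probability at least $1-1/n$. Under (a2), for given $M,H\le n^{2/7}$, both hold with probability $1-O(n^{-1/7}\log^2n)$.*

*Proof.* Let $\hat\Sigma=\Lambda\Lambda^T$ be the Cholesky factorization. Gram–Schmidt is unchanged by a triangular change of basis with positive diagonal, and $\Pi$ is centered. Hence $\hat Y=\Lambda^{-1}Y$.

The diagonal of $Q_x^{-1}$ is nonincreasing. So $Q_x^{-1}$ is a nonnegative combination of the projections $P_j$ onto the first $j$ coordinates. Also $\Lambda^{-T}P_j\Lambda^{-1}=\hat\Sigma_j^{-1}\oplus0$, where $\hat\Sigma_j$ is the leading $j\times j$ block. The bounds on $\hat\Sigma$ therefore give, respectively,

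$$\Lambda^{-T}Q_x^{-1}\Lambda^{-1}\preceq(1-\delta)^{-2}Q_x^{-1},\qquad \Lambda^{-T}Q_x^{-1}\Lambda^{-1}\succeq(1+\delta)^{-2}Q_x^{-1}.$$

This proves the first two claims.

The smallest and largest singular values of an $(n-1)\times M$ standard Gaussian matrix each leave the interval $\sqrt{n-1}\pm(\sqrt M+t)$ with probability at most $e^{-t^2/2}$ [8, Theorem II.13]. Take $t=2\sqrt{\log n}$ and sum over $M$. Under (a2), use $E\|\hat\Sigma-I\|_F^2\le CM^2/n$, the bound $\delta\ge m/(\bar m\log n)$, and Markov's inequality. ∎

Let $g_1,\ldots,g_n$ be independent standard Gaussian sequences, independent of the data. Put

$$z_i^*=U\xi_i+(I-UU^T)g_i,$$

and define $Y^*$ from the $z_i^*$ as $Y$ was defined from the $z_i$. Under (a1) and (a2), $z_i^*$ has identity covariance, has the same matrix $T$, and satisfies (a2) with a larger constant. For Gaussian $x$, the pairs $(z_i^*,y_i)$ and $(z_i,y_i)$ have the same law.

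The next lemma is Lindeberg's method, applied to a smoothed maximum as in [6].

**Lemma A.2.** *Assume (a1), (a2) and $M,H\le n^{2/7}$, and put $\eta=m/\log n$. For fixed $k$ and any deterministic symmetric matrix $S_0$,*

$$P\{\ell_k(\mathbb Y-S_0)>\eta\}\le P\{\ell_k(\mathbb Y^*-S_0)>0\}+Cn^{-1/14}\log^5n.$$

*The same inequality holds with $Y$ and $Y^*$ interchanged.*

*Proof.* Let $S^{[k]}$ be the operator that $S$ induces additively on the $k$th exterior power. It is linear in $S$, its eigenvalues are the sums of $k$ eigenvalues of $S$ with distinct indices, and $\|S^{[k]}\|\le k\|S\|$. Put

$$\omega=\frac{4k\log(2n)}\eta,\qquad f_k(S)=\omega^{-1}\log\operatorname{tr}e^{\omega S^{[k]}},\qquad f_0=0.$$

Then $|f_k-f_{k-1}-\ell_k|\le\eta/4$.

Duhamel's formula and Hölder's inequality for traces give $|\partial_X^j\operatorname{tr}e^S|\le\|X\|^j\operatorname{tr}e^S$. Hence $|\partial_X^jf_k|\le C\omega^{j-1}\|X\|^j$ for $1\le j\le3$. Compose $f_k-f_{k-1}$ with a smooth step that rises from 0 at $\eta/4$ to 1 at $3\eta/4$. The resulting function lies between $1\{\ell_k>\eta\}$ and $1\{\ell_k>0\}$. Its third derivative in direction $X$ is bounded by $C\eta^{-3}\log^2n\,\|X\|^3$.

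Condition on all $(\xi_i,y_i)$. By (a1), the vectors $z_i-U\xi_i$ are then independent and have the same first two moments as the $(I-UU^T)g_i$. Replace them one at a time and use Taylor's formula. Each row of $\Pi$ has squared norm at most $2H/n$. By (a2), the first $M$ coordinates of either vector have norm with third moment at most $CM^{3/2}$. The total expected error is thus at most

$$C\eta^{-3}\log^2n\,(MH)^{3/2}n^{-1/2}=C\bar m^3n^{-1/2}\log^5n\le Cn^{-1/14}\log^5n.\qquad∎$$

### A.2 Proof of Theorem 3.1

Let $Q_x^0,Q_y^0,\mathbb Q^0$ be the matrices obtained by replacing $\lambda$ with $7\log n$. We use Slepian's inequality in the following form. Let $X,X'$ be centered Gaussian processes on a countable set, with equal variances and $EX_iX_j\ge EX_i'X_j'$. Then

$$P(X_i>c_i\text{ for some }i)\le P(X_i'>c_i\text{ for some }i)$$

for any constants $c_i$. The comparison processes below are those of Gordon [13].

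**Lemma A.3.** *Let $N$ be an $(n-1)\times(n-1)$ standard Gaussian matrix, $n\ge4$. With probability at least $1-4/n$, for all pairs of weight vectors, the leading $M\times H$ block of $N$ satisfies $\mathbb N\preceq\mathbb Q^0$.*

*Proof.* Let $g$ be a standard Gaussian vector, $S_j=\sum_{i\le j}(g_i^2-1)$ and $t=2\log n$. By [16, Lemma 1], $P(S_j>2\sqrt{jt}+2t)\le e^{-t}$. So with probability at least $1-1/n$, none of these events occurs for $j<n$. Summation by parts and the Cauchy–Schwarz inequality then give, for every weight vector,

$$\begin{aligned}\sum_ja_j(g_j^2-1)&\le2\sqrt t\sum_ja_j(\sqrt j-\sqrt{j-1})+2t\\&\le2\sqrt{t(1+\tfrac14\log n)}+2t\le7\log n.\end{aligned}\tag{7}$$

Let $\gamma,g,g'$ be standard Gaussian, independent of each other and of $N$. Consider

$$X=p^TNq+\gamma\|p\|\|q\|,\qquad X'=\|q\|g^Tp+\|p\|g'^Tq.$$

Their variances agree. At two points $(p,q)$ and $(\tilde p,\tilde q)$, the covariance of $X$ exceeds that of $X'$ by

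$$(\|p\|\|\tilde p\|-p^T\tilde p)(\|q\|\|\tilde q\|-q^T\tilde q)\ge0.$$

Index both processes by $(a,b,p,q)$ with $p\in\mathbb R^M$ and $q\in\mathbb R^H$, and use the thresholds $(p^TQ_x^0p+q^TQ_y^0q)/2$. By continuity, a countable dense set of indices suffices.

If (7) holds for $g$, then

$$2\|q\|g^Tp\le p^TA^{-1}p+\|q\|^2g^TAg\le p^TA^{-1}p+(\|a\|_1+7\log n)\|q\|^2.$$

The symmetric bound holds for $g'$. So $X'$ exceeds some threshold with probability at most $2/n$, and the same is true of $X$. Since $P(\gamma\ge0)=1/2$, the process $p^TNq$ does so with probability at most $4/n$. ∎

*Proof of Theorem 3.1.* Let $G$ have rows $g_i^T$. The matrix $N=G^T\Pi$ is standard Gaussian, and $Y^*-N$ has rank at most $K$. So $\mathbb Y^*-\mathbb N$ has at most $K$ positive eigenvalues. By Lemma A.3, with probability at least $1-4/n$,

$$\ell_{K+1}(\mathbb Y^*-\mathbb Q^0)\le0\quad\text{for all }(a,b).$$

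Since $\mathbb Q=\mathbb Q^0+\eta I$, part (i) follows from (6) and Lemma A.1. For part (ii), apply Lemma A.2 with $S_0=\mathbb Q^0$, then (6) and Lemma A.1. Sum the error probabilities over the $O(\log^8n)$ pairs. ∎

### A.3 Proof of Theorem 3.2

Put $\theta=(1+\delta)/(1-\delta)$. Condition (a3) gives

$$m\to\infty,\qquad\lambda=o(m),\qquad(\theta-1)\bar m=o(m).\tag{8}$$

We will construct a $K$-dimensional space on which $\mathbb Y^*-\theta\mathbb Q$ is positive definite. The first lemma shows that a vector on the response side can be completed so that the noise pays for its ridge penalty. The proof uses Gaussian conditioning, as in Bolthausen [4].

**Lemma A.4.** *Assume (8) and $a_1,b_1\to0$. Let $N$ be an $M\times H$ standard Gaussian matrix. Let $\mathcal E\subset\mathbb R^M$ and $\mathcal F_0\subset\mathcal F\subset\mathbb R^H$ be subspaces of bounded dimension, independent of $N$, with $B^{-1}\mathcal F_0\subset\mathcal F$.*

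*Then there is a random linear map $q_0\mapsto(p_1,q_1)\in\mathcal E^\perp\times\mathcal F^\perp$ on $\mathcal F_0$ such that, with $q=q_0+q_1$ and uniformly in $q_0$,*

$$\theta(p_1^TQ_xp_1+q^TQ_yq)-2p_1^TNq\le\theta q_0^TB^{-1}q_0+o_P(m)\|q_0\|^2.$$

*Proof.* Condition on the subspaces. The bounds below depend on them only through their dimensions. Work in $\mathbb R^M\oplus\mathbb R^H$, put $D=A\oplus B$, and fix an integer $L$.

Let $e_1,\ldots,e_k$ be an orthonormal basis of $\mathcal F_0$. For $i=1,\ldots,2Lk$, define

$$\mathcal G_i=\operatorname{span}(\mathcal E,\mathcal F,e_1,\ldots,e_{i+k-1},\mathbb Ne_1,\ldots,\mathbb Ne_{i-1}),$$

$$D_i=D^{1/2}(I-P_i)D^{1/2},\qquad e_{i+k}=D_i\mathbb Ne_i,$$

where $P_i$ now denotes the projection onto $D^{1/2}\mathcal G_i$. Each $e_i$ lies in one of the two summands, and $e_{i+k}$ lies in the other.

We have $D_i\mathcal G_i=0$, $e_{i+k}\perp\mathcal G_i$ and $D^{-1}e_{i+k}\in\mathbb Ne_i+\mathcal G_i$. These facts have four consequences.

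- The $e_i$ are mutually orthogonal.
- $e_j^TD^{-1}e_i=0$ for $j>\max(i,k)$.
- $e_j^T\mathbb Ne_i=0$ for $j>i+k$.
- $e_{i+k}^TD^{-1}e_{i+k}=e_{i+k}^T\mathbb Ne_i=(\mathbb Ne_i)^TD_i\mathbb Ne_i$. Call this number $\mu_i$.

Condition on $\mathbb Ne_1,\ldots,\mathbb Ne_{i-1}$. These determine $\mathcal G_i$ and $e_1,\ldots,e_{i+k-1}$. The restriction of $N$ to the orthogonal complement of $e_1,\ldots,e_{i-1}$ is still standard Gaussian. So, modulo the span of those vectors, $\mathbb Ne_i$ is distributed as $\|e_i\|g$, with $g$ standard Gaussian in the summand opposite to $e_i$.

Let $\tau_i$ be the trace of $D$ on that summand. It is $\|a\|_1$ or $\|b\|_1$, and $\mathbb Q$ acts as $D^{-1}+(\tau_i+\lambda)I$ on the summand that contains $e_i$. Now $0\preceq D_i\preceq D$, the difference $D-D_i$ has bounded rank, $\|D\|\to0$, and each block of $D$ has Frobenius norm one. The mean and variance formulas for Gaussian quadratic forms give, inductively,

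$$\|e_i\|^2\le1+o_P(1),\qquad\mu_i=\tau_i\|e_i\|^2+O_P(1),\qquad e_j^T\mathbb Ne_i=O_P(1)\quad(i<j<i+k).$$

Choose $1=\gamma_0\ge\cdots\ge\gamma_{2L}=0$ as follows. Designate a summand of smaller dimension. Set $\gamma_t-\gamma_{t+1}=1/L$ for the $L$ values of $t$ for which $e_{(t+1)k+1}$ lies in that summand, and set $\gamma_t=\gamma_{t+1}$ otherwise. At each decrease the corresponding $\tau_i$ is at most $m$.

For $q_0=\sum_lc_le_l$, define $p_1\oplus q=\sum_{t,l}\gamma_tc_le_{tk+l}$. Write $i=tk+l$. Up to an error $O_P(1)\|c\|^2$, the left side of the claimed inequality equals

$$\theta q_0^TB^{-1}q_0+\sum_{t<2L}\sum_lc_l^2\left\{\theta(\tau_i+\lambda)\|e_i\|^2\gamma_t^2+\theta\mu_i\gamma_{t+1}^2-2\mu_i\gamma_t\gamma_{t+1}\right\}.$$

By (8) and $\tau_i\le\bar m$, the expression in braces is $\tau_i\|e_i\|^2(\gamma_t-\gamma_{t+1})^2+o_P(m)$. The double sum is therefore at most $\{m/L+o_P(m)\}\|q_0\|^2$. Let $L$ increase sufficiently slowly. ∎

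The second lemma shows that passing to ranks loses no signal. Write $w_{(i)}$ for the order statistics of the $w_i$, and $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product.

**Lemma A.5.** *Assume (a3) and (a4). Let $h=\sum_kv_k\psi_k$, with $\|v\|_2=1$, be deterministic and possibly depend on $n$. Put $\hat v_k=n^{-1}\sum_ih(w_{(i)})\psi_k(t_i)$. Then*

$$\sum_kb_k\hat v_k^2\ge\sum_kb_kv_k^2-o_P(b_1).$$

*Proof.* Fix $j\le H-\Delta$ and a function $g$ of unit norm in the span of $\psi_1,\ldots,\psi_j$. We first show that the vector $(g(w_{(i)}))_i$ is within $o_P(1)$, in $\|\cdot\|_n$, of the span of the vectors $(\psi_k(t_i))_i$, $1\le k\le j+\Delta$. All bounds will be uniform in $j$ and $g$.

Extend the order statistics by $w_{(1-i)}=-w_{(i)}$ and $w_{(i+2n)}=w_{(i)}+2$. For $-n<l\le n$, define the de la Vallée Poussin filter

$$\kappa_l=\frac{\sin^2\{(j+\Delta)\pi l/2n\}-\sin^2(j\pi l/2n)}{2n\Delta\sin^2(\pi l/2n)},$$

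with $\kappa_0$ given by continuity. Its transfer function $\sum_l\kappa_l\cos(\pi kl/n)$ is 1 for $0\le k\le j$ and 0 for $j+\Delta\le k\le n$. Also $|\kappa_l|\le\min\{H/n,\ n/(2\Delta l^2)\}$. Hence

$$\sum_l|\kappa_l|\sqrt{|l|}\le C\sqrt{n/H}\,\log n.$$

The vector $\tilde g_i=\sum_l\kappa_lg(w_{(i+l)})$ lies in the required span, apart from its mean. That mean is $n^{-1}\sum_ig(w_i)=O_P(n^{-1/2})$. On the other hand, $g(w_{(i)})=\sum_l\kappa_lg(w_{(i)}+l/n)$ exactly.

Represent the uniform spacings as normalized exponential variables. Bernstein's inequality and a union bound show that, with probability tending to one,

$$|w_{(i+l)}-w_{(i)}-l/n|\le\epsilon_l:=C\sqrt{|l|}\,\frac{\log n}n\qquad(1\le i\le n,\ |l|\le n).$$

Here a gap that crosses 0 or 1 is split into two blocks of spacings. On this event,

$$|g(w_{(i+l)})-g(w_{(i)}+l/n)|^2\le\epsilon_l\int_{-\epsilon_l}^{\epsilon_l}g'(w_{(i)}+l/n+u)^2\,du.$$

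The average of the right side over $i$ has expectation at most $4\pi^2H^2\epsilon_l^2$. By Minkowski's inequality,

$$\|g-\tilde g\|_n=O_P(\sqrt{H/n}\,\log^2n)=o_P(1),$$

as claimed.

Now take $g$ proportional to $\sum_{k\le j}v_k\psi_k$, if this is nonzero. Since $\|g\|_\infty^2\le2H=o(n)$,

$$\langle h,g\rangle_n=\Big(\sum_{k\le j}v_k^2\Big)^{1/2}+o_P(1),\qquad\|g\|_n=1+o_P(1).$$

Also $\|h\|_n=O_P(1)$. By the Cauchy–Schwarz inequality,

$$\chi_j:=\Big(\sum_{k\le j}v_k^2-\sum_{k\le j+\Delta}\hat v_k^2\Big)_+=o_P(1).$$

As $\chi_j\le1$, it follows that $\max_jE\chi_j\to0$. Summation by parts gives

$$\sum_kb_k\hat v_k^2\ge\sum_kb_{k+\Delta}v_k^2-\sum_{j\le H-\Delta}(b_{j+\Delta}-b_{j+\Delta+1})\chi_j.$$

The last sum is $o_P(b_1)$, and (a4) completes the proof. ∎

Let $U_M$ be the first $M$ rows of $U$, and let $\mathcal U$ be the column space of $AU_M$. It has dimension $K$ because $\alpha_x>0$. For $p_0\in\mathcal U$, put

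$$d=\operatorname{diag}(\rho_1,\ldots,\rho_K)U_M^Tp_0,\qquad \mathbf h=\Big(\sum_ld_lh_l(w_i)\Big)_{i\le n},$$

$$q_0=BY^{*T}p_0,\qquad J=q_0^TB^{-1}q_0,\qquad S=\|B^{1/2}\Pi^T\mathbf h\|^2.$$

**Lemma A.6.** *Under the assumptions of Theorem 3.2, uniformly in $p_0\in\mathcal U$,*

$$S\ge(1-o_P(1))\,n\alpha_y\|d\|^2,\tag{9}$$

$$J\ge(1-o_P(1))S+\{\|b\|_1-o_P(m)\}\|p_0\|^2,\tag{10}$$

$$\|q_0\|^2\le2b_1S+O_P(1)\|p_0\|^2.\tag{11}$$

*Proof.* The quadratic form $d\mapsto S/(nb_1)$ has norm $O_P(1)$. Apply Lemma A.5 on finite nets of the unit sphere of $\mathbb R^K$, and use $\alpha_y\ge b_1/C$. This gives (9).

We have $Y^{*T}p_0=\Pi^T(\mathbf h+\zeta)$, where $\zeta_i=p_0^Tz_i^*-E(p_0^Tz_i^*\mid y_i)$. Fix a unit vector $p_0$. Then $E\zeta_i^2=1-\|d\|^2$ and $E\zeta_i^4\le C$. Put $u_i=E(\zeta_i^2\mid y_i)$ and $\Omega=\Pi B\Pi^T$. The cosine identities give

$$\Omega_{ii}\le\frac{2\|b\|_1}n,\qquad(\Omega^2)_{ii}\le\frac2n,\qquad\sum_i\Big(\Omega_{ii}-\frac{\|b\|_1}n\Big)^2=\frac1{2n},$$

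the last because $2H<n$ for large $n$. Therefore $\sum_i\Omega_{ii}\zeta_i^2=\|b\|_1(1-\|d\|^2)+O_P(1)$.

Given the responses, the off-diagonal part of $\zeta^T\Omega\zeta$ has mean zero and variance at most

$$2\sum_iu_i^2(\Omega^2)_{ii}\le\frac4n\sum_iu_i^2=O_P(1).$$

Also $E\|B\Pi^T\zeta\|^2\le2$.

Let $o$ be a unit vector that depends only on the responses, and put $c=\Pi B^{1/2}o$. Then $\sum_ic_i^2\le b_1$ and $c_i^2\le\Omega_{ii}$. So the conditional variance of $c^T\zeta$ is at most

$$(2b_1\|b\|_1/n)^{1/2}\Big(\sum_iu_i^2\Big)^{1/2}=O_P(1).$$

The vectors $B^{1/2}\Pi^T\mathbf h$ lie in a space of dimension at most $K$ that depends only on the responses. Apply the last bound to an orthonormal basis of this space. By linearity and polarization, all the bounds extend uniformly to the fixed-dimensional space $\mathcal U$. We obtain (11) and

$$J=S+\|b\|_1(\|p_0\|^2-\|d\|^2)+O_P(1)\big(\sqrt S\,\|p_0\|+\|p_0\|^2\big).$$

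The error term is at most $m^{-1/2}S+O_P(m^{1/2})\|p_0\|^2$ in absolute value. Finally, $\|b\|_1\le\sqrt H=o(n\alpha_y)$, because $\alpha_y\ge1/(C\sqrt H)$ and $H=o(n)$. Together with (9), this gives (10). ∎

*Proof of Theorem 3.2.* Let $\mathcal E$ be spanned by the columns of $U_M$ and $AU_M$. The projection of the columns of $Y^*$ on $\mathcal E^\perp$ is a standard Gaussian matrix on $\mathcal E^\perp\times\mathbb R^H$. It is independent of the responses and of the projection on $\mathcal E$. Complete it, using independent variables, to an $M\times H$ standard Gaussian matrix $N$.

Apply Lemma A.4 with $\mathcal F_0=BY^{*T}\mathcal U$ and $\mathcal F=\mathcal F_0+Y^{*T}\mathcal U$. For $p_0\in\mathcal U$, put $p=p_0+p_1$ and $q=q_0+q_1$. The map $p_0\mapsto(p,q)$ is linear and injective. The orthogonality relations give

$$p^TQ_xp=p_0^TQ_xp_0+p_1^TQ_xp_1,\qquad p^TY^*q=J+p_1^TNq.$$

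Consequently

$$2p^TY^*q-\theta(p^TQ_xp+q^TQ_yq)\ge(2-\theta)J-\theta p_0^TQ_xp_0-o_P(m)\|q_0\|^2.\tag{12}$$

Put $I_0=p_0^TA^{-1}p_0$. By (a4), $m\|p_0\|^2\le CI_0$ and $mb_1\le C$. By (8), (10) and (11), the right side of (12) is at least

$$(1-o_P(1))S-(1+o_P(1))I_0.$$

Write $p_0=AU_Mc$ and $\mathcal A=U_M^TAU_M$. Then $I_0=c^T\mathcal Ac$ and

$$\|d\|^2\ge\rho_K^2c^T\mathcal A^2c\ge\rho_K^2\alpha_xI_0.$$

By (9) and (a5), with probability tending to one, (12) is positive for all $p_0\ne0$. Hence $P\{\ell_K(\mathbb Y^*-\theta\mathbb Q)>0\}\to1$.

The only property of $\lambda$ used above was $\lambda=o(m)$. Replacing it by $\lambda+\eta$ shows that $P\{\ell_K(\mathbb Y^*-\theta\mathbb Q)>\eta\}\to1$. Equality in law in the Gaussian case, or Lemma A.2 in the other case, now gives $P\{\ell_K(\mathbb Y-\theta\mathbb Q)>0\}\to1$. By (6) and Lemma A.1, $P\{(1-\delta)\hat\sigma_K>1\}\to1$. ∎

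### A.4 Proof of Theorem 4.1

We use the second moment method, as in [15] and, for low-rank signals, [3]. Put $\rho=c\rho_n^*$ and

$$M_0=\{(4s+1)L_x^2/\rho^2\}^{1/(2s)},\qquad D_x=c_s(L_x/\rho)^{1/s}.$$

Define $H_0$ and $D_y$ in the same way from $r$ and $L_y$. By (2),

$$n\rho^2(D_xD_y)^{-1/2}=c^{\nu/2}.\tag{13}$$

We will use the integrals

$$\int_0^1(1-t^{2s})\,dt=\frac{2s}{2s+1},\qquad\int_0^1(1-t^{2s})^2dt=\frac{8s^2}{(2s+1)(4s+1)},\tag{14}$$

and their difference, which is $\int_0^1t^{2s}(1-t^{2s})\,dt$.

*The models.* Fix $\vartheta\in(c^\nu,1)$. Let $\pi^x$ be the probability vector proportional to $[1-\{j/(\vartheta M_0)\}^{2s}]_+$ on $j\ge K$. Define $\pi^y$ similarly from $r$ and $H_0$. By (14),

$$\rho^2\sum_jj^{2s}\pi_j^x\to\vartheta^{2s}L_x^2,\qquad\|\pi^x\|_2^2\sim(\vartheta D_x)^{-1},$$

and likewise for $\pi^y$. Hence $n\rho^2\|\pi^x\|_2\|\pi^y\|_2\to\kappa:=c^{\nu/2}/\vartheta$. Take $\vartheta$ close enough to one that $\kappa<1$.

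Let $u_j=\pm(\pi_j^x)^{1/2}$ and $v_k=\pm(\pi_k^y)^{1/2}$, with independent fair signs, and put $h=\sum_kv_k\psi_k$. Since $H_0$ is polynomial in $n$, Hoeffding's inequality on a polynomially fine grid gives $P(\|h\|_\infty\le\log n)\to1$. Our prior is the law of $(u,v)$ conditioned on this event.

Let $\phi(t)$ be the multiple of $t1\{|t|\le\log n\}$ for which $E\{z_1\phi(z_1)\}=1$ when $z_1$ is standard normal. Take as reference measure the product of a Gaussian law with covariance $\Gamma$ and the uniform law of $w$. Let $P_0$ and $P_{u,v}$ have the densities

$$f_0=1+2\rho\sum_{l<K}\phi(z_l)\psi_l(w),\qquad f_{u,v}=f_0\cdot\{1+\rho\,\phi(u^Tz)h(w)\},$$

and put $y=F^{-1}(w)$. Both densities are positive for large $n$.

The function $h$ is orthogonal to $1,\psi_1,\ldots,\psi_{K-1}$. Under the reference measure, $u^Tz$ is independent of $z_1,\ldots,z_{K-1}$, and $\phi$ is odd. So both densities preserve both marginals. The conditional quantile transform puts the two laws in the form (1), with $K-1$ and $K$ indices respectively.

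Under $P_0$, the matrix $T$ has $K-1$ diagonal entries equal to $2\rho$ and is otherwise zero. Under $P_{u,v}$, the term $\rho uv^T$ is added. Thus, for large $n$, $P_0\in\mathcal P_{K-1}(\rho)$ and $P_{u,v}\in\mathcal P_K(\rho)$, with $\xi_K=u^Tz$ up to sign.

*The second moment.* Let $\mathcal R_{u,v}$ be the likelihood ratio of the sample. Under $P_0$, the scores $z_j$, $j\ge K$, are independent of $w$. The function $\phi(t)-t$ is orthogonal to $t$ in Gaussian $L^2$ and has squared norm $o(1/n)$. Therefore, uniformly,

$$\begin{aligned}E_0\mathcal R_{u,v}\mathcal R_{u',v'}&=\left[1+\rho^2v^Tv'\{u^Tu'+o(1/n)\}\right]^n\\&\le(1+o(1))\exp(n\rho^2\,u^Tu'\,v^Tv').\end{aligned}\tag{15}$$

Removing the conditioning in the prior costs a factor $1+o(1)$. The variables $u^Tu'$ and $v^Tv'$ are then independent and sub-Gaussian, with variance proxies $\|\pi^x\|_2^2$ and $\|\pi^y\|_2^2$. Use $e^{t^2/2}=Ee^{t\gamma}$ with $\gamma$ standard normal. For $t\|\pi^x\|_2\|\pi^y\|_2<1$, this gives

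$$E\exp(t\,u^Tu'\,v^Tv')\le(1-t^2\|\pi^x\|_2^2\|\pi^y\|_2^2)^{-1/2}.\tag{16}$$

So the likelihood ratio of the mixture has second moment $V_n\le(1-\kappa^2)^{-1/2}+o(1)$.

Suppose that a test of $P_0$ against the mixture has both errors at most $e\le1/2$. The Cauchy–Schwarz inequality gives $(1-2e)^2\le(V_n-1)e(1-e)$. Hence $e\ge1/(V_n+3)\ge1/(4V_n)$. Letting $\vartheta\uparrow1$ proves the first claim.

*The last direction.* Let $\tilde u$ be the unit vector that represents the standardized variable $\langle x,\tilde\beta\rangle$ in the coordinates $z$. Let $E_\pi$ denote expectation over the prior. By the Cauchy–Schwarz inequality,

$$E_\pi E_{u,v}(\tilde u^Tu)^2\le\left\{E_0\|E_\pi\mathcal R_{u,v}uu^T\|_F^2\right\}^{1/2}=\left\{E_\pi(u^Tu')^2E_0\mathcal R_{u,v}\mathcal R_{u',v'}\right\}^{1/2}.$$

The variable $u^Tu'$ is bounded and tends to zero in probability. Apply (15), Hölder's inequality, and (16) with $t$ a fixed multiple of $n\rho^2$ slightly larger than one. The right side tends to zero, which proves the second claim. ∎

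### A.5 Proof of Theorem 4.2

Theorem 3.1 controls overestimation. For underestimation, let $K\ge1$ and take any sequence of models in the class. Keep the notation $\rho,M_0,H_0,D_x,D_y$ of Section A.4, now with $c>1$.

We have $M_0\asymp n^{2/(s\nu)}$ and $H_0\asymp n^{2/(r\nu)}$. So lengths $M\sim M_0$ and $H\sim H_0$ satisfy (a3) when $-4<1/s-1/r<4/3$. If $s,r\ge3/2$, both exponents are also less than $2/7$. The relevant list therefore contains a pair with these lengths whose exponents in (4) tend to $s$ and $r$. This pair satisfies (a4).

A unit vector $u$ in the range of $T$ has the form $Tv$ with $\|v\|\le1/\rho$. By (5),

$$\sum_jj^{2s}u_j^2\le\frac{L_x^2}{\rho^2}=\frac{M_0^{2s}}{4s+1}.$$

It follows that

$$\sum_j\{1-(j/M_0)^{2s}\}_+u_j^2\ge\frac{4s}{4s+1}.$$

Before normalization, the chosen weights differ from $\{1-(j/M_0)^{2s}\}_+$ by $o(1)$, uniformly in $j$. By (14),

$$\alpha_x\ge(1-o(1))\frac{4s}{4s+1}\left\{\frac{8s^2M_0}{(2s+1)(4s+1)}\right\}^{-1/2}=(1-o(1))D_x^{-1/2}.$$

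In the same way, $\alpha_y\ge(1-o(1))D_y^{-1/2}$, which is of the order of $b_1$. By (13),

$$\liminf_n n\rho_K^2\alpha_x\alpha_y\ge c^{\nu/2}>1.$$

Thus (a5) holds, and Theorem 3.2 applies. The sequence of models was arbitrary, so the convergence is uniform. ∎
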